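\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Short Proof of the Vulnerability Condition for Cyber-Physical Systems under Stealthy Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a discrete-time linear Cyber-Physical System (CPS) with a stable Luenberger estimator, under additive actuator and sensor attacks. The system is vulnerable if an attacker can make the change in the estimation error arbitrarily large while keeping the change in the residue below a fixed threshold. Sui, Mo, Marelli, Sun and Fu characterized vulnerability by three conditions on an unstable eigenvector. We give a short, self-contained proof of their theorem. Necessity comes from Cramer's rule and the Euclidean algorithm, and sufficiency from one explicit attack. Neither direction distinguishes invertible from non-invertible systems, or eigenvalues on the unit circle from those outside it. The proof also shows that the third condition, reachability, follows from the other two. Their strict vulnerability criterion and their performance bound, with the impulse response summed over all integer times, are recovered in a few lines each.
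\end{abstract}

\section{Introduction}\label{sec:intro}

Cyber-Physical Systems (CPSs) close their control loops over networks, where commands and measurements can be altered. A common defense is to monitor the residue of a state estimator. The designer then needs to know whether an attack that barely moves the residue can still drive the estimate arbitrarily far from the state.

For attacks on sensors alone, Mo and Sinopoli~\cite{Mo2010} answered this question in terms of a reachable unstable eigenvector of the plant, and their criterion is used in this form in~\cite{Jovanov2017}. In~\cite{Mo2012}, they gave a necessary condition for joint actuator and sensor attacks. Sui, Mo, Marelli, Sun and Fu~\cite{Sui2021} obtained a necessary and sufficient condition for the joint case, which is restated as Theorem~\ref{thm:main} below. Their proof takes four lemmas and four appendices. It treats invertible and non-invertible systems separately. In the invertible case, it uses the input reconstruction of~\cite{Sain1969}, maximal output-nulling invariant subspaces, and a compactness argument on rescaled peaks of trajectories.

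Other works relate stealthy attacks to unstable zeros. Zero-dynamics attacks are studied in~\cite{Teixeira2012}, and~\cite{Teixeira2015} determines when the output-to-output $\ell_2$-gain is unbounded. The closest in spirit is the work of Naghnaeian, Hirzallah and Voulgaris~\cite[Proposition~1]{Naghnaeian2015}. For plants with at least as many outputs as inputs and no zero on the unit circle, they use coprime factors to link unbounded stealthy actuator attacks to non-minimum phase zeros. The step from the absence of such zeros to the boundedness of the attack is used there without proof. It is the essential step here, and Lemma~\ref{lem:key} proves it.

The algebra we need is classical. The rank condition in Corollary~\ref{cor:rank} is of the kind that Hautus~\cite{Hautus1983} gave for strong detectability. Building a left inverse of a polynomial matrix from its maximal minors goes back at least to Massey and Sain~\cite{Massey1968}. Polynomial rank tests for detectability are standard in the behavioral theory of observers~\cite{Valcher1999}. We borrow these ideas, but no result of these papers is assumed.

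In this paper, the estimation error and the attack are treated as a single signal, which a polynomial matrix in the time shift maps to the residue. For the model of~\cite{Sui2021}, with a stable estimator and a fixed stealthiness threshold, this gives two contributions: 1) The vulnerability theorem receives a complete proof whose only auxiliary results are a substitution and one elementary inequality; 2) Its reachability condition is shown to be redundant, so that vulnerability does not depend on the stabilizing estimator gain.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:class} defines stealthiness and vulnerability. Section~\ref{sec:strict} deals with strict vulnerability. The main proof is in Section~\ref{sec:main}, which can be read without Section~\ref{sec:strict}. Section~\ref{sec:bound} derives the performance bound, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes. A point about real and complex gains is settled in the Appendix.

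\section{Problem Formulation}\label{sec:problem}

\subsection{System Model}

Following~\cite{Sui2021}, we take the plant
\begin{equation*}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\nu_t,
\end{equation*}
with real matrices, state $x_t\in\mathbb R^n$ and noises $w_t,\nu_t$. The control is $u_t=L\hat x_t$, where the estimate $\hat x_t$ and the residue $z_t$ obey
\begin{align*}
\hat x_{t+1}&=A\hat x_t+Bu_t+Kz_{t+1},\\
z_{t+1}&=y_{t+1}-C(A\hat x_t+Bu_t).
\end{align*}
The estimation error is $e_t=x_t-\hat x_t$. Throughout, $A-KCA$ is \emph{stable}, i.e., all its eigenvalues have modulus less than one.

\subsection{Attack Model}

The attacker adds $B^au^a_t$ to the state equation and $\Gamma^ay^a_t$ to the measurement. As in~\cite{Sui2021}, the real matrices $B^a$ and $\Gamma^a$ have full column rank. Either may have no columns. An \emph{attack} is any real sequence $\zeta_t=(u^a_t,y^a_{t+1})$, $t\ge0$, where tuples denote stacked column vectors.

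Let $\Delta e_t$ and $\Delta z_t$ be the attacked minus the healthy values of $e_t$ and $z_t$, for the same noises and initial conditions. Then $\Delta e_0=0$, $\Delta z_0=0$, and subtraction gives
\begin{align}
\Delta e_{t+1}&=F\Delta e_t+G\zeta_t,\label{eq:e}\\
\Delta z_{t+1}&=H\Delta e_t+J\zeta_t,\label{eq:z}
\end{align}
where
\begin{align*}
H&=CA, & J&=\begin{bmatrix}CB^a&\Gamma^a\end{bmatrix},\\
F&=A-KH, & G&=\begin{bmatrix}B^a&0\end{bmatrix}-KJ.
\end{align*}
We set all three signals to zero for $t<0$, so that \eqref{eq:e}--\eqref{eq:z} hold for every $t\in\mathbb Z$.

\begin{rem}
In~\cite{Sui2021} it is also assumed that $(A,B)$ is controllable, $(A,C)$ is observable, $A+BL$ is stable, and the columns of $\Gamma^a$ are coordinate vectors. The proofs below need none of these assumptions.
\end{rem}

\section{Classifications for Attacks and Systems}\label{sec:class}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a sequence $\xi$, we put $\|\xi\|_\infty=\sup_t\|\xi_t\|$, which may be infinite. A threshold $\delta>0$ is fixed from now on.

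\begin{defn}
An attack is \emph{stealthy} if $\|\Delta z\|_\infty\le\delta$, and \emph{strictly stealthy} if $\Delta z=0$.
\end{defn}

\begin{defn}\label{def:vul}
The system is \emph{vulnerable} (resp.\ \emph{strictly vulnerable}) if, for every $M>0$, some stealthy (resp.\ strictly stealthy) attack gives $\limsup_{t\to\infty}\|\Delta e_t\|>M$. A system that is not vulnerable is \emph{invulnerable}.
\end{defn}

\begin{rem}
The threshold $\delta$ does not depend on $M$, in agreement with Lemmas~5 and~7 of~\cite{Sui2021}. Otherwise, any bounded attack with a non-decaying effect could be scaled up to meet Definition~\ref{def:vul}.
\end{rem}

The gain $K$ has no effect at a step where the residue vanishes. The next lemma records this.

\begin{lem}\label{lem:sub}
For complex vectors $x$, $x^+$ and $\eta=(\eta_u,\eta_y)$, the equations
\begin{equation*}
x^+=Fx+G\eta,\qquad Hx+J\eta=0
\end{equation*}
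are equivalent to
\begin{equation*}
x^+=Ax+B^a\eta_u,\qquad Cx^++\Gamma^a\eta_y=0.
\end{equation*}
\end{lem}

\begin{proof}
Use the identities
\begin{align*}
Fx+G\eta&=Ax+B^a\eta_u-K(Hx+J\eta),\\
Hx+J\eta&=C(Ax+B^a\eta_u)+\Gamma^a\eta_y.\qedhere
\end{align*}
\end{proof}

\section{The Condition for Strict Vulnerability}\label{sec:strict}

A linear system started at zero is \emph{invertible} if only the zero input produces the zero output.

\begin{thm}[{\cite[Theorem~1]{Sui2021}}]\label{thm:strict}
The system of Section~\ref{sec:problem} is strictly vulnerable if and only if
\begin{equation}\label{eq:open}
x_{t+1}=Ax_t+\begin{bmatrix}B^a&0\end{bmatrix}\zeta_t,\qquad y_t=Hx_t+J\zeta_t
\end{equation}
is not invertible.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:sub} and induction on $t$, the strictly stealthy attacks are exactly the inputs for which \eqref{eq:open} has zero output.

{\bf Sufficiency:} Let $\zeta\ne0$ be strictly stealthy. If $\Delta e$ were identically zero, Lemma~\ref{lem:sub} and the full column rank of $B^a$ and $\Gamma^a$ would give $\zeta=0$. So there is a first time $k$ with $\Delta e_k\neq0$. Pick a real row vector $h$ with $h\Delta e_k=1$. As in~\cite{Sui2021}, we superpose delayed copies of $\zeta$. For any real $b_0,b_1,\ldots$, the attack $\sum_{i=0}^tb_i\zeta_{t-i}$ is strictly stealthy, and its error $\tilde e$ satisfies
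\[
h\tilde e_{k+j}=b_j+\sum_{i<j}b_i\,h\Delta e_{k+j-i},\qquad j\ge0.
\]
Choose the $b_j$ one after another so that the right-hand side equals $j$. Then $\|\tilde e_t\|\to\infty$.

{\bf Necessity:} A strictly vulnerable system has a nonzero strictly stealthy attack, so \eqref{eq:open} is not invertible.
\end{proof}

\section{The Condition for Vulnerability}\label{sec:main}

A sequence $\xi$ indexed by $\mathbb Z$ is \emph{one-sided} if $\xi_t=0$ for all sufficiently negative $t$. Let $\sigma$ be the shift $(\sigma\xi)_t=\xi_{t+1}$. A polynomial matrix $X(s)=\sum_kX_ks^k$ acts on one-sided sequences as $X(\sigma)$, and products of polynomial matrices act by composition. The triangle inequality gives
\begin{equation}\label{eq:fir}
\|X(\sigma)\xi\|_\infty\le\Big(\sum_k\|X_k\|\Big)\|\xi\|_\infty .
\end{equation}
The following reverse inequality is the core of the proof.

\begin{lem}\label{lem:key}
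Let $P(s)$ be a polynomial matrix with $q$ columns such that $P(\lambda)$ has rank $q$ for all $\lambda\in\mathbb C$ with $|\lambda|\ge1$. Then there is $c<\infty$ such that every one-sided sequence $\xi$ satisfies
\[
\|\xi\|_\infty\le c\,\|P(\sigma)\xi\|_\infty .
\]
\end{lem}

\begin{proof}
List the $q\times q$ submatrices of $P$ as $P_i=E_iP$, where the constant matrix $E_i$ selects $q$ rows. By hypothesis, the polynomials $\det P_i$ have no common root with $|\lambda|\ge1$. Their monic greatest common divisor is therefore
\[
d(s)=(s-\mu_1)\cdots(s-\mu_r),\qquad |\mu_l|<1,
\]
possibly with $r=0$. The Euclidean algorithm gives polynomials $g_i$ with $d=\sum_ig_i\det P_i$. Put $X=\sum_ig_i\adj(P_i)E_i$. Since $\adj(P_i)P_i=(\det P_i)I$, we have $XP=dI$. By \eqref{eq:fir}, with $c_0=\sum_k\|X_k\|$,
\[
\|d(\sigma)\xi\|_\infty\le c_0\|P(\sigma)\xi\|_\infty .
\]

It remains to remove the factors of $d$. If $\phi$ is one-sided, $|\mu|<1$ and $\psi=(\sigma-\mu)\phi$, then $\phi_t=\sum_{k\ge0}\mu^k\psi_{t-1-k}$, a finite telescoping sum. Hence $\|\phi\|_\infty\le\|\psi\|_\infty/(1-|\mu|)$. Applying this $r$ times proves the lemma with $c=c_0/\prod_l(1-|\mu_l|)$.
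\end{proof}

We apply the lemma to
\[
P(s)=\begin{bmatrix}sI-F&-G\\ H&J\end{bmatrix},\qquad \xi_t=(\Delta e_t,\zeta_t).
\]
In this notation, \eqref{eq:e}--\eqref{eq:z} read
\begin{equation}\label{eq:pencil}
(P(\sigma)\xi)_t=(0,\Delta z_{t+1}),\qquad t\in\mathbb Z.
\end{equation}
Also, Lemma~\ref{lem:sub} with $x=v$ and $x^+=\lambda v$ shows that $P(\lambda)(v,\eta)=0$ is equivalent to
\begin{equation}\label{eq:zero}
Av+B^a\eta_u=\lambda v,\qquad \lambda Cv+\Gamma^a\eta_y=0.
\end{equation}

Eigenvectors may be complex, so spans are taken over $\mathbb C$. A vector is \emph{reachable for $(F,G)$} if it lies in $\spn\begin{bmatrix}G&FG&\cdots&F^{n-1}G\end{bmatrix}$. The first assertion of the main theorem is Theorem~2 of~\cite{Sui2021}.

\begin{thm}\label{thm:main}
The system of Section~\ref{sec:problem} is vulnerable if and only if there are a vector $v\neq0$ and a matrix $Q$ such that

1) $(A+B^aQ)v=\lambda v$ for some $\lambda$ with $|\lambda|\ge1$;

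2) $Cv\in\spn(\Gamma^a)$;

3) $v$ is reachable for $(F,G)$.

\noindent Moreover, conditions 1) and 2) imply condition 3).
\end{thm}

\begin{proof}
{\bf Sufficiency:} Assume 1) and 2). Take $\eta_u=Qv$, and use 2) to choose $\eta_y$ so that \eqref{eq:zero} holds. Then
\begin{equation}\label{eq:eig}
Fv+G\eta=\lambda v,\qquad Hv+J\eta=0.
\end{equation}
The scalars $a_t=\lambda^t\sum_{k=1}^t|\lambda|^{-k}$, $t\ge0$, satisfy
\[
a_0=0,\qquad |a_{t+1}-\lambda a_t|=1,\qquad |a_t|\ge t.
\]
Apply the input $\zeta_t=a_t\eta$ and put $\rho_t=\Delta e_t-a_tv$. From \eqref{eq:e}, \eqref{eq:z} and \eqref{eq:eig},
\[
\rho_{t+1}=F\rho_t-(a_{t+1}-\lambda a_t)v,\qquad \Delta z_{t+1}=H\rho_t .
\]
Since $F$ is stable, $\rho$ is bounded. Thus $\Delta z$ is bounded, while $\Delta e_t=a_tv+\rho_t$ is unbounded. The real and imaginary parts of $\zeta$ are attacks with bounded $\Delta z$, and at least one of them has unbounded $\Delta e$. A small positive multiple of that attack is stealthy, so the system is vulnerable.

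{\bf Necessity:} Assume that the system is vulnerable. If $P(\lambda)$ had full column rank for all $|\lambda|\ge1$, then Lemma~\ref{lem:key} and \eqref{eq:pencil} would give $\|\Delta e\|_\infty\le c\delta$ for every stealthy attack. Hence \eqref{eq:zero} has a solution with $|\lambda|\ge1$ and $(v,\eta)\ne0$. Here $v\neq0$, since $B^a$ and $\Gamma^a$ have full column rank. With $Q=\eta_uv^*/\|v\|^2$, the two equations in \eqref{eq:zero} give 1) and 2).

Finally, whenever 1) and 2) hold, \eqref{eq:eig} and the stability of $F$ give
\[
v=(\lambda I-F)^{-1}G\eta=\sum_{k\ge0}\lambda^{-k-1}F^kG\eta .
\]
Each term is reachable by the Cayley--Hamilton theorem, and the reachable subspace is closed. So 3) holds.
\end{proof}

\begin{rem}
The proof allows $Q$ to be complex. The theorem remains true if $Q$ is required to be real, as the Appendix shows.
\end{rem}

The two halves of the proof also give the following alternative.

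\begin{corollary}\label{cor:rank}
The system of Section~\ref{sec:problem} is invulnerable if and only if $P(\lambda)$ has full column rank for all $|\lambda|\ge1$. In that case, there is $c<\infty$ such that every attack satisfies
\[
\|(\Delta e,\zeta)\|_\infty\le c\,\|\Delta z\|_\infty .
\]
Otherwise, a single stealthy attack makes $\Delta e$ unbounded.
\end{corollary}

\begin{rem}
Conditions 1) and 2) do not involve $K$, $L$ or $\delta$. Therefore, a vulnerable system cannot be repaired by lowering the threshold $\delta>0$ or by choosing another gain $K$ for which $A-KCA$ is stable.
\end{rem}

\section{A Performance Bound for Invulnerable Systems}\label{sec:bound}

The transfer functions of \eqref{eq:e} and \eqref{eq:z} are
\[
T(s)=(sI-F)^{-1}G,\qquad S(s)=HT(s)+J.
\]
On the unit circle, let $R=TS^\dagger$, where $\dagger$ denotes the Moore--Penrose inverse. Let $R_k$, $k\in\mathbb Z$, be the coefficient of $s^{-k}$ in the Fourier series of $R$.

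\begin{thm}[{\cite[Theorem~3]{Sui2021}}]\label{thm:bound}
If the system of Section~\ref{sec:problem} is invulnerable, then every stealthy attack satisfies
\[
\|\Delta e\|_\infty\le\delta\sum_{k\in\mathbb Z}\|R_k\|<\infty .
\]
\end{thm}

\begin{proof}
If $|\lambda|=1$ and $S(\lambda)\eta=0$, then $(T(\lambda)\eta,\eta)$ lies in the kernel of $P(\lambda)$, so $\eta=0$ by Corollary~\ref{cor:rank}. Hence $R=T(S^*S)^{-1}S^*$ is smooth on the unit circle, and $RS=T$ there. In particular, $\sum_k\|R_k\|<\infty$. The impulse responses of $T$ and $S$ are absolutely summable because $F$ is stable, and $\zeta$ is bounded by Corollary~\ref{cor:rank}. Denoting coefficient sequences by the same letters, we may therefore regroup the convolutions:
\[
\Delta e=T*\zeta=R*(S*\zeta).
\]
Since $(S*\zeta)_t=\Delta z_{t+1}$, the bound follows.
\end{proof}

\begin{rem}\label{rem:twosided}
The sum runs over all of $\mathbb Z$, as in the proof given in~\cite{Sui2021}. Lemma~8 of that paper writes it over $\mathbb N$, but the last example below shows that the negative indices are needed.
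\end{rem}

\section{Examples}\label{sec:examples}

The first two examples use the double integrator of~\cite{Sui2021}, with no actuator attack, $C=I$, $\delta=1$ and
\[
A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
K=\begin{bmatrix}0.6&0\\-1.4&1.6\end{bmatrix}.
\]
The eigenvectors of $A$ are the nonzero multiples of $v=(0,1)$, with eigenvalue $\lambda=1$.

1) The second sensor is attacked. Conditions 1) and 2) hold, and the attack in the proof of Theorem~\ref{thm:main} is the ramp $y^a_{t+1}=-t$. Since $Fv=-0.6v$ and $Hv=v$,
\[
\Delta z_{t+1}=-\frac{1-(-0.6)^t}{1.6}\,v,\qquad \Delta e_t=tv+\Delta z_{t+1}.
\]
Thus $\|\Delta z\|_\infty=1$, and the error grows linearly.

2) The first sensor is attacked. Now $Cv\notin\spn(\Gamma^a)$, so the system is invulnerable.

3) Consider a delay line with five states, whose first state is driven by the actuator attack and whose last state is measured. Take $K=0$ and no sensor attack. Then $\Delta e_t=(u^a_{t-1},\ldots,u^a_{t-5})$ and $\Delta z_t=u^a_{t-5}$, so the system is invulnerable. Here $S(s)=s^{-4}$ and $R(s)=(s^3,s^2,s,1,s^{-1})$. The constant attack $u^a_t=\delta$ is stealthy and gives $\|\Delta e\|_\infty=\sqrt5\,\delta$. This is below the bound $5\delta$ of Theorem~\ref{thm:bound}, but it exceeds $\delta\sum_{k\ge0}\|R_k\|=2\delta$, as claimed in Remark~\ref{rem:twosided}.

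\section{Conclusion}\label{sec:conclusion}

The vulnerability theorem of~\cite{Sui2021} has been reduced to an alternative for one polynomial matrix. If this matrix has a kernel at some point on or outside the unit circle, a kernel vector yields a stealthy destabilizing attack. If it has none, its maximal minors yield a stable scalar recursion that bounds the error by the residue. The stability of the estimator makes the reachability condition automatic.

\appendix[Choosing a Real Matrix $Q$]

Suppose that conditions 1) and 2) hold, and write 1) as $Av+B^a\eta_u=\lambda v$. We show that they can be met with a real $Q$. Condition 3) then follows from Theorem~\ref{thm:main}.

If $\re v$ and $\im v$ are linearly independent, take a real $Q$ that maps them to $\re\eta_u$ and $\im\eta_u$, respectively.

Otherwise, multiply $v$ and $\eta_u$ by a nonzero scalar to make $v$ real, which preserves 2). If $\lambda$ is real, replace $\eta_u$ by its real part. If $\lambda$ is not real, the imaginary part of the equation gives $v\in\spn(B^a)$, and hence also $Av\in\spn(B^a)$. The equation can then be solved with $\lambda=1$ and a real $\eta_u$. In both cases, $Q=\eta_uv^\top/\|v\|^2$ is real and satisfies 1).

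\end{document}
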